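# Sharp Horizon Exponents for Sequential Randomized Experiments with Pretrained Predictions under Detectability

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression adjustment with pretrained predictions lowers the variance of a sequential randomized experiment, but without further assumptions the required sample size is exponential in the number of stages $T$. We show that predictions can make it polynomial, and we find the exact degree. We assume bounded outcomes, a fixed number of bounded predictions per stage, and known assignment probabilities of at least $1/\lambda$. We also assume detectability: the predictions are functions of a possibly hidden Markov state, and whatever they fail to register, forward or backward in time, fades at a known rate $\sigma<1$. The dynamics may change at every stage and need not mix, and no outcome model has to be correct. Let $\zeta=\log\lambda/\log(1/\sigma)$. At any fixed small accuracy, the minimax sample size is $T^{1+\zeta+o(1)}$ for one path mean or contrast. It is $T^{2+\zeta+o(1)}$ for estimating all $2^T$ path means, or for choosing the best path, when every path is detectable. The lower bounds require only a constant and one scalar prediction, together with a sufficiently large constant in the detectability condition. The upper bounds are attained by a regression adjustment whose inverse probability weights span logarithmically many stages.

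## 1 Introduction

Suppose that a platform assigns treatment by a fair coin at each of $T$ stages. Only a fraction $2^{-T}$ of its users follow any given path. After thirty stages, even a very large experiment is unlikely to contain one such user.

Anonymous (2026) proposes joint regression adjustment for these experiments. It combines internal outcome regressions with pretrained predictions and, for fixed $T$, is asymptotically at least as precise as the standard weighting estimators. Growing $T$ is left open there. The obstacle is fundamental: the efficiency bound in that model is at least $2^T$ times the residual variance of the outcome, however good the predictions are.

The established ways around this obstacle assume that the system forgets its past, or that a model for the value function is correct. Both are doubtful on a platform. Habits persist, the product changes during the experiment, and a predictor trained elsewhere transfers only in part.

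We show that inaccurate predictions can still remove the exponential cost. They must register the persistent part of a user's state, possibly very weakly, while the part they miss fades at a geometric rate $\sigma$. Assumption 2 makes this precise. Under that assumption, the worst-case sample sizes for error $\varepsilon$ are as follows.

| Task | Sample size |
|---|---|
| One path mean or contrast | $T^{1+\zeta}\varepsilon^{-(2+\zeta)}$ |
| All $2^T$ path means, or the best path | $T^{2+\zeta}\varepsilon^{-(2+\zeta)}$ |

Here $\zeta=\log\lambda/\log(1/\sigma)$, and $1/\lambda$ bounds the assignment probabilities from below. The upper bounds hold with any exponent larger than $\zeta$. The lower bounds hold up to logarithms when $\varepsilon$ is small, $T\gtrsim\log n$, and the constant in Assumption 2 is large enough. With fair coins and $\sigma=1/2$, about $T^2$ units evaluate one path and about $T^3$ evaluate all of them.

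Sections 2 and 3 give the background and the model. Section 4 treats one path and Section 5 treats comparisons between paths. Section 6 gives sufficient conditions for detectability, and Section 7 concludes. Appendix A contains the proofs.

## 2 Related Work

### 2.1 Long Horizons with Hidden States

The closest result is that of Hu & Wager (2023). For a stationary system that mixes at rate $\sigma$, they estimate the long-run reward with truncated weights and prove that the exponent $1/(2+\zeta)$ in the number of observations is optimal. Their method requires every effect of treatment to fade. We allow permanent effects and stage-dependent dynamics. Errors then accumulate over stages, and our main task is to determine how fast.

Future-dependent value functions (Uehara et al., 2023; Zhang & Jiang, 2024) give polynomial bounds without mixing. They require an exact observable proxy for the latent value function within a given class, and histories that cover the latent state. We permit infinitely many latent directions that are never revealed. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds under history-dependent assignment, even when certain revealing conditions hold. Our condition concerns the dynamics along the target path and allows history-dependent assignment.

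### 2.2 Regression Adjustment and Memory

For observed Markov states, polynomial bounds follow from consistent nuisance estimates or from completeness or realizability of a model (Kallus & Uehara, 2020; Duan & Wang, 2020; Tkachuk et al., 2025; Li & Jiang, 2026). Guarantees under fixed misspecification retain an approximation error (Amortila et al., 2023; van der Laan & Kallus, 2025). Proposition 2 gives a condition under which randomized trajectories remove that error.

We borrow two ideas from other fields. The first is to truncate a memory kernel and then extrapolate, as in Mori–Zwanzig and transfer tensor methods (Cerrillo & Cao, 2014; Lorpaiboon et al., 2024). The second is stabilization by an observer (Luenberger, 1971; Anderson & Moore, 1981), together with its relation to observability inequalities (Trélat et al., 2020). We use it to find coefficients for which the memory is short. To our knowledge, neither horizon exponent was previously known.

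## 3 Problem Setup

We observe $n\ge2$ independent copies of $(L_1,A_1,\dots,L_T,A_T,Y)$, where $A_t\in\{0,1\}$. Let $H_t$ be the history preceding $A_t$. A fixed vector $\phi_t=\phi_t(H_t)\in\mathbb R^d$ collects the pretrained predictions, normally together with a constant. The target for a path $\bar a$ is $\mu(\bar a)=\mathbb E\,Y(\bar a)$. Vector norms are Euclidean and matrix norms are operator norms.

**Assumption 1.** *Consistency and sequential randomization hold. The probabilities $e_t(a\mid H_t)=\mathbb P(A_t=a\mid H_t)$ are known and at least $1/\lambda$, where $\lambda\ge2$. Moreover, $Y\in[0,1]$ and $\|\phi_t\|\le1$.*

Put $R_t=\mathbf 1(A_t=a_t)/e_t(a_t\mid H_t)$. Add two boundary stages by setting $R_0=1$, $\phi_0=1$ and $\phi_{T+1}=Y$. Let $W_{s,t}=\prod_{j=s}^{t-1}R_j$. Then $\mu(\bar a)=\mathbb E[W_{0,T+1}Y]$ (Robins et al., 2000).

A *state* is a process $U_1,\dots,U_T$, not necessarily observed, with the following properties. Here $U_0$ is constant, $U_{T+1}=Y$, and $\mathcal F_t$ is generated by $(H_t,U_1,\dots,U_t)$, with $\mathcal F_0$ trivial.

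- The vector $\phi_t$ is a function of $U_t$.
- Given $H_t$, the treatment $A_t$ is independent of $(U_1,\dots,U_t)$.
- Given $(\mathcal F_t,A_t)$, the law of $U_{t+1}$ depends only on $(t,U_t,A_t)$.

Define $K_tg(u)=\mathbb E[g(U_{t+1})\mid U_t=u,A_t=a_t]$, with $K_0g=\mathbb Eg(U_1)$, and let $K_{s,t}=K_s\cdots K_{t-1}$. Iterated conditioning gives
$$\mathbb E[W_{s,t}\,g(U_t)\mid\mathcal F_s]=K_{s,t}g(U_s),\qquad \mathbb E[W_{s,t}^2\mid\mathcal F_s]\le\lambda^{t-s}.\tag{3.1}$$

All $L^p$ norms refer to the law of the experiment. The adjoint $K_t^*h=\mathbb E[R_th(U_t)\mid U_{t+1}]$ moves a signed density one stage along the path. Both $K_t$ and $K_t^*$ have norm at most $\lambda$ on every $L^p$.

**Assumption 2 (Detectability of a path).** *Let $\kappa\ge1$ and $\sigma\in(0,1)$. There are a state and a pair $(p,q)\in\{(1,\infty),(2,2)\}$ such that, for all $1\le s\le t\le T$, $h\in L^p(U_s)$ and $g\in L^q(U_t)$,*
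$$\|K_{s,t}^*h\|_p\le\kappa\sigma^{t-s}\|h\|_p+\kappa\sum_{j=s}^t\big\|\mathbb E[\phi_jK_{s,j}^*h]\big\|,\tag{3.2}$$
$$\|K_{s,t}g\|_q\le\kappa\sigma^{t-s}\|g\|_q+\kappa\sum_{j=s}^t\big\|\mathbb E[\phi_jK_{j,t}g]\big\|.\tag{3.3}$$

Inequality (3.2) says that a disturbance of the state distribution either shifts the mean of some prediction or fades. Inequality (3.3) says that a forecast of the future either correlates with some prediction or fades with the forecast horizon.

At the excluded value $\sigma=1$, every law satisfies both inequalities with $U_t=H_t$, $p=1$ and $\kappa=1$. The unrestricted model is therefore the endpoint of this family.

Throughout, we write
$$\zeta(\sigma)=\frac{\log\lambda}{\log(1/\sigma)},\qquad \alpha(\sigma)=\frac1{2+\zeta(\sigma)}=\frac{\log(1/\sigma)}{\log(\lambda/\sigma^2)}.$$

## 4 Regression Adjustment with Memory for Average Potential Outcomes

### 4.1 Constructing the Estimator

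**Overview.** We work with block upper triangular matrices indexed by the stages $0,\dots,T+1$. For such a matrix $X$, let $[X]_w$ keep the blocks with $t-s\le w$ and set the others to zero. Define
$$\Gamma_{s,t}=\mathbb E[\phi_sW_{s,t}\phi_t^{\mathsf T}]\quad(s<t),\qquad\Gamma_{s,t}=0\quad(s\ge t).$$
Row $0$ of $\Gamma$, denoted by $m$, lists the means of the predictions under the target path. Its last entry is $m_{T+1}=\mu(\bar a)$.

Only blocks near the diagonal can be estimated directly, and the distant blocks need not be small. For an upper triangular matrix $\Theta$ of adjustment coefficients, define the *memory matrix*
$$M(\Gamma,\Theta)=\Gamma(I+\Theta\Gamma)^{-1}=(I+\Gamma\Theta)^{-1}\Gamma .$$
The inverses exist because $\Gamma$ is strictly upper triangular. The block $M_{s,t}$ involves only the stages from $s$ to $t$. If $e_0$ is the unit row vector at stage $0$, then for every $\Theta$,
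$$m=(e_0+m\Theta)M.\tag{4.1}$$

For example, let $\Theta$ be diagonal with blocks $(\mathbb E\phi_t\phi_t^{\mathsf T})^{-1}$. Keeping only lag one in (4.1) gives ordinary sequential regression. Higher lags regress the residuals again on earlier predictions. In general, we choose $\Theta$ to make the memory short and then truncate it.

Split the units as evenly as possible into a pilot sample and a main sample. Let $\widetilde\Gamma$ and $\widehat\Gamma$ be the corresponding empirical versions of $\Gamma$. The tuning constants are $\rho_0\in(0,1)$ and integers $B,\ell_0,w$.

**Step A: adjustment coefficients.** Let $\mathcal T_B$ consist of the matrices with $\|\Theta_{j,i}\|\le B$ for all $j,i$, and $\Theta_{j,i}=0$ unless $1\le j\le i\le\min(j+B,T)$. Choose $\Theta\in\mathcal T_B$ to minimize, within an additive error of one,
$$\max_{0<t-s\le\ell_0}\rho_0^{-(t-s)}\big\|M(\widetilde\Gamma,\Theta)_{s,t}\big\|.\tag{4.2}$$
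This problem is not convex, but each term involves at most $\ell_0+1$ consecutive stages. For fixed $(\rho_0,B,\ell_0,\lambda,d)$, dynamic programming over a finite grid solves it in time linear in $T$. Proposition 2 gives a case with a closed form.

**Step B: truncated memory.** Set $\widehat M=[M(\widehat\Gamma,\Theta)]_w$. This uses weights over at most $w$ stages.

**Step C: forward recursion.** Start from $\widehat m_0=0$ and $\widehat v_0=1$. For $t=1,\dots,T+1$, compute
$$\widehat m_t=\sum_{s<t}\widehat v_s\widehat M_{s,t},\qquad\widehat v_t=\sum_{j\le t}\widehat m_j\Theta_{j,t}.$$
The estimator $\widehat\mu(\bar a)$ is $\widehat m_{T+1}$ clipped to $[0,1]$. None of the three steps uses the state.

### 4.2 How Many Units Are Needed?

**Why is the horizon exponent delicate?** At the smallest feasible sample size, each stage contributes noise of order about $T^{-1/2}$. Adding these errors in absolute value gives a useless bound. They are also dependent, since all stages use the same units and the states need not mix. The proof separates a martingale part from the fluctuation of the empirical state distribution, and shows that the latter cancels to first order.

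**Theorem 1 (Upper bound).** *Fix $\rho\in(\sigma,1)$. There are $\rho_0,B,\ell_0$ and $c$, depending only on $(\kappa,\sigma,\rho,\lambda,d)$, with the following property. Let $w=\lceil\log(nT)/\log(\lambda/\rho^2)\rceil$. Under Assumptions 1 and 2, for all $n\ge2$ and $T\ge1$,*
$$\big(\mathbb E\{\widehat\mu(\bar a)-\mu(\bar a)\}^2\big)^{1/2}\le c\,T(nT)^{-\alpha(\rho)}\log^2n.$$

By Chebyshev's inequality, the interval $\widehat\mu(\bar a)\pm T(nT)^{-\alpha(\rho)}\log^3n$ has coverage tending to one, uniformly over the model and over $T$.

For the lower bounds, the *reference experiment* assigns treatment independently with $\mathbb P(A_t=1)=1/\lambda$. It records one prediction $L_t=f_t\in\{-1,1\}$ per stage and uses $\phi_t=(1,f_t)^{\mathsf T}/\sqrt2$.

**Theorem 2 (Lower bound).** *There are an absolute constant $\kappa_0$ and constants $c,c_1>0$, depending only on $(\sigma,\lambda)$, with the following property. Let $\kappa\ge\kappa_0/\sigma$ and $T\ge c_1\log n$. In the reference experiment, every estimator of $\mu(1,\dots,1)$ has root mean squared error at least*
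$$c\min\Big\{1,\frac{T(nT)^{-\alpha(\sigma)}}{\log(nT)}\Big\}$$
*at some law that satisfies Assumption 1 and, for every path, Assumption 2.*

**Corollary 1 (Horizon exponent).** *Fix $\sigma$, $\lambda$, $d\ge2$, $\kappa\ge\kappa_0/\sigma$ and a sufficiently small $\varepsilon>0$. The smallest sample size that guarantees root mean squared error $\varepsilon$ under Assumptions 1 and 2 is $T^{1+\zeta(\sigma)+o(1)}$ as $T\to\infty$.*

Indeed, $T(nT)^{-\alpha}=\varepsilon$ is equivalent to $n=T^{1+\zeta}\varepsilon^{-(2+\zeta)}$, and $\rho$ may be arbitrarily close to $\sigma$.

## 5 Regression Adjustment with Memory for Comparisons Between Treatment Paths

If two paths are detectable, the difference of their estimates attains the rate of Theorem 1 for their contrast. The laws used to prove Theorem 2 all have $\mu(0,\dots,0)=1/2$. The same lower bound therefore applies to the contrast between always and never treating.

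A main reason to randomize at every stage is to compare many paths in one experiment. Comparing all of them costs one further factor of $T$.

**Theorem 3 (All paths and the best path).** *Suppose that Assumption 1 holds and that Assumption 2 holds for every path, with the same predictions and constants.*

*(i) Fix $\rho\in(\sigma,1)$. Apply Steps A–C to each path, with $(\rho_0,B,\ell_0)$ as in Theorem 1 and $w=\lceil\log n/\log(\lambda/\rho^2)\rceil$. Then, for a constant $c=c(\kappa,\sigma,\rho,\lambda,d)$,*
$$\mathbb E\max_{\bar a}|\widehat\mu(\bar a)-\mu(\bar a)|\le c\,Tn^{-\alpha(\rho)}\log^2n.$$
*A maximizer $\widehat a$ of $\widehat\mu$ has expected regret $\mathbb E\{\max_{\bar a}\mu(\bar a)-\mu(\widehat a)\}$ at most twice this bound.*

*(ii) Under the conditions of Theorem 2, every rule for choosing a path has worst-case expected regret at least*
$$c(\sigma,\lambda)\min\{1,\;Tn^{-\alpha(\sigma)}/\log n\}.$$
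*Every family of estimators has worst-case expected maximal error at least half this bound.*

In the setting of Corollary 1, both tasks therefore have minimax sample size $T^{2+\zeta(\sigma)+o(1)}$. This is a statement about sample size. We do not claim a fast search over paths.

## 6 Examples

**Weakly correlated predictions.** Call an element $v$ of $L^p(U_t)$ or $L^q(U_t)$ *$r$-visible* if $\|\mathbb E[\phi_tv]\|\ge r\|v\|$ in the corresponding norm.

**Proposition 1.** *Let $r>0$. Suppose that, for all $s<t$, each $K_{s,t}^*h$ is within $C\sigma^{t-s}\|h\|_p$ of an $r$-visible element, and each $K_{s,t}g$ is within $C\sigma^{t-s}\|g\|_q$ of an $r$-visible element. Then Assumption 2 holds with the same $\sigma$ and $\kappa=(1+C)(1+1/r)$.*

Thus a fixed strength $r>0$ affects the constants but not the exponent.

For instance, let a hidden type $X_t\in\{-1,1\}$ be Markov, with unknown transitions that depend on the stage and the treatment, and with $\operatorname{Var}X_t\ge3/4$. Let $Y=(1+X_T)/2$. Observe only $f_t=X_t\xi_t$, where the $\xi_t$ are independent signs with a common mean.

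- If that mean is nonzero, Proposition 1 applies to $U_t=(X_t,f_t)$ with $p=1$, $C=0$ and every $\sigma>0$. Hence $T^{1+o(1)}$ units suffice.
- If that mean is zero, order $\lambda^T$ units can be necessary. Let treatment $1$, assigned with probability $1/\lambda$, preserve $X_t$, and let treatment $0$ redraw it uniformly. The cases $\mathbb EX_1=\pm1/2$ have always-treat means $3/4$ and $1/4$. They cannot be distinguished unless some unit is treated at all of the first $T-1$ stages.

**Fixed misspecification.** Let $\Pi_t$ be the $L^2$ projection onto the span of $\phi_t$, and let $\Pi_t^\perp=I-\Pi_t$.

**Proposition 2.** *Suppose that $\Sigma_t=\mathbb E\phi_t\phi_t^{\mathsf T}\succeq r^2I$ for $1\le t\le T$, where $r>0$. Suppose also that, for some state,*
$$\|\Pi_t^\perp K_t\Pi_{t+1}^\perp\|_{2\to2}\le\sigma<1\qquad(1\le t<T).$$
*Then Assumption 2 holds with $p=2$ and $\kappa=\lambda/r$. Theorems 1 and 3(i) remain true if Step A is replaced by the diagonal choice $\Theta_{t,t}=\widetilde\Sigma_t^{-1}$, where $\widetilde\Sigma_t$ is the pilot estimate and a singular $\widetilde\Sigma_t$ gives $\Theta_{t,t}=0$.*

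An exactly linear transition model has $\Pi_t^\perp K_t=0$. Proposition 2 tolerates an error of constant size and still gives consistency at a polynomial rate.

## 7 Conclusion

Under detectability, pretrained predictions reduce the sample size of a long sequential experiment from exponential to polynomial. The optimal degree is $1+\zeta$ for one path and $2+\zeta$ for all paths.

Unlike the fixed-horizon guarantee of Anonymous (2026), ours needs a structural assumption, and Section 6 shows that some assumption is unavoidable. Our tuning uses bounds on $\kappa$ and $\sigma$. The constants may be large, and we have not determined the subpolynomial factors or evaluated the method empirically.

## A Proofs

Fix $\sigma<\rho_0<\rho_1<\rho$. In Sections A.1–A.3, constants $c$ depend only on $(\kappa,\sigma,\rho,\lambda,d)$ and may change from line to line. For a given $\Theta$, write $M=M(\Gamma,\Theta)$ and
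$$S=(I+\Gamma\Theta)^{-1}=I-M\Theta,\qquad S'=(I+\Theta\Gamma)^{-1}=I-\Theta M.$$
Define row-vector functions of $U_s$ by
$$z_{s,t}=\sum_{s<j\le t}(K_{s,j}\phi_j)^{\mathsf T}S'_{j,t}.$$
By (3.1), $\|\Gamma_{s,t}\|\le1$ and $M_{s,t}=\mathbb E[\phi_sz_{s,t}]$.

### A.1 Coefficients with Short Memory

**Lemma 1 (Splitting).** *Let $A:X\to X'$ and $O:X\to\mathbb R^D$ be bounded linear maps, where $X,X'$ are Banach spaces and $\mathbb R^D$ has any norm $|\cdot|$. Suppose that $\|Ax\|\le\epsilon\|x\|+|Ox|$ for all $x$, with $\epsilon>0$. Then some linear $G:\mathbb R^D\to X'$ satisfies $\|G\|\le1+2D$ and $\|A-GO\|\le(1+2D)\epsilon$.*

*Proof.* Give $X\oplus\mathbb R^D$ the sum norm. The subspace $V=\{(\epsilon x,Ox):x\in X\}$ is closed and has codimension $D$. On $V$, the map $(\epsilon x,Ox)\mapsto Ax$ has norm at most one.

By Auerbach's lemma, the quotient by $V$ has a basis of unit vectors whose coordinate functionals have norm one. Lift the basis vectors to vectors of norm at most two. Subtracting the corresponding combination of lifts defines a projection onto $V$ of norm at most $1+2D$.

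Composing with this projection extends the map on $V$ to an operator $\widetilde A$ on the whole space, of norm at most $1+2D$. Put $Gy=\widetilde A(0,y)$. Then $Ax-GOx=\widetilde A(\epsilon x,0)$. ∎

**Lemma 2 (Existence).** *Under Assumptions 1 and 2, there are a constant $B$ and $\Theta^\circ\in\mathcal T_B$ whose functions $z^\circ$ satisfy $\|z^\circ_{s,t}\|_q\le B\rho_0^{t-s}$ for all $s<t$. In particular, $\|M^\circ_{s,t}\|\le B\rho_0^{t-s}$.*

*Proof.* Consider the deterministic recursion
$$y_j=\mathbb E[h_j\phi_j^{\mathsf T}],\qquad h_{j+1}=K_j^*(h_j+u_j\phi_j),\tag{A.1}$$
where the inputs $u_j$ and outputs $y_j$ are row vectors. Over a block of $b$ stages $s,\dots,t=s+b-1$ inside $[1,T]$, it takes the form
$$h^+=\mathsf Kh+\mathsf Bu,\qquad y=\mathsf Oh+\mathsf Du.$$
Here $h=h_s$, $h^+=h_{t+1}$, $u,y\in\mathbb R^{db}$ and $\mathsf K=K_{s,t+1}^*$. All four operators have norms bounded in terms of $b$ and $\lambda$.

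Put $\gamma=(1+2db)\lambda\kappa\sigma^{b-1}$, and fix $b$ so that $\gamma<\rho_0^b$. Inequality (3.2), the bound $\|K_t^*\|\le\lambda$ and Lemma 1 give an operator $G$ with $\|G\|\le c$ and
$$\|\mathsf K-G\mathsf O\|\le\gamma.$$

Next apply (3.3) to $K_tg$ for $g\in L^q(U_{t+1})$. The moments in that inequality are the components of $\mathsf B^*g$. Lemma 1 gives $G':\mathbb R^{db}\to L^q(U_s)$ with $\|G'\|\le c$ and $\|\mathsf K^*-G'\mathsf B^*\|\le\gamma$. Define $F$ by $\langle Fh,y\rangle=\mathbb E[h\,G'y]$. By duality, $\|F\|\le c$ and
$$\|\mathsf K-\mathsf BF\|\le\gamma.$$

Group the blocks into periods of $J$ blocks. Set $\widehat h=0$ at the start of each period, and in each block use
$$u=-F\widehat h,\qquad\widehat h^+=\mathsf K\widehat h+\mathsf Bu+G(y-\mathsf O\widehat h-\mathsf Du).$$
With $e=h-\widehat h$, this gives
$$e^+=(\mathsf K-G\mathsf O)e,\qquad h^+=(\mathsf K-\mathsf BF)h+\mathsf BFe.$$
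A period therefore multiplies $\|h\|_p$ by at most $\gamma^J+cJ\gamma^{J-1}$, where $c$ does not depend on $J$. Fix $J$ so that this factor is at most $\rho_0^{Jb}$. Use no inputs after the last complete period.

Each input is a bounded linear function of earlier outputs in its period. Hence $u=-y\Theta^\circ$ with $\Theta^\circ\in\mathcal T_B$ for a constant $B$.

Now start (A.1) from $h_{s+1}=K_s^*h$, with all earlier densities zero. Complete periods contract, and the remaining stages at the two ends cost a constant factor. Thus $\|y_t\|\le\|h_t\|_p\le c\rho_0^{t-s}\|h\|_p$.

On the other hand, $y=o+u\Gamma$, where $o_j=\mathbf 1(j>s)\,\mathbb E[h(K_{s,j}\phi_j)^{\mathsf T}]$. Hence $y=o(I+\Theta^\circ\Gamma)^{-1}$, which means that $y_t=\mathbb E[hz^\circ_{s,t}]$. Take the supremum over $h$ in each coordinate and enlarge $B$. ∎

**Lemma 3 (A finite check suffices).** *There is a constant $\ell_0$ with the following property. Let $\Theta\in\mathcal T_B$ satisfy $\|M_{s,t}\|\le(B+3)\rho_0^{t-s}$ whenever $t-s\le\ell_0$. Then, for all $s\le t$,*
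$$\|M_{s,t}\|+\|S_{s,t}\|+\|S'_{s,t}\|+\|z_{s,t}\|_q\le c\rho_1^{t-s}.\tag{A.2}$$

*Proof.* Let $D=\Theta-\Theta^\circ$, $A=I+DM^\circ$ and $V=A^{-1}$. Since $I+\Theta\Gamma=A(I+\Theta^\circ\Gamma)$, we have
$$M=M^\circ V,\qquad z=z^\circ V,\qquad V=I-DM.\tag{A.3}$$
The matrix $D$ is bounded and banded. There is therefore a constant $c_2$, independent of $\ell_0$, such that all blocks of $A$ and $[V]_{\ell_0}$ at lag $\ell$ have norm at most $c_2\rho_0^\ell$.

Put $E=I-[V]_{\ell_0}A$. It vanishes at lags up to $\ell_0$, because $VA=I$. At a larger lag $\ell$, its blocks have norm at most $c_2^2(\ell+1)\rho_0^\ell$.

The norm
$$\|X\|_\star=\sum_{\ell\ge0}\rho_1^{-\ell}\max_s\|X_{s,s+\ell}\|$$
is submultiplicative. Choose $\ell_0$ so that $c_2^2\sum_{\ell>\ell_0}(\ell+1)(\rho_0/\rho_1)^\ell\le1/2$. Then $\|E\|_\star\le1/2$, and $V=(I-E)^{-1}[V]_{\ell_0}$ has $\|V\|_\star\le c$.

Lemma 2 and (A.3) now bound $M$ and $z$. The identities $S=I-M\Theta$ and $S'=I-\Theta M$ give the other two bounds. ∎

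**The pilot step.** Each block in (4.2) is a fixed polynomial in boundedly many entries of $\widetilde\Gamma$ and $\Theta$. Hence there is a constant $\eta>0$ with the following property. If $\|\widetilde\Gamma_{s,t}-\Gamma_{s,t}\|\le\eta$ at all lags up to $\ell_0$, then replacing $\widetilde\Gamma$ by $\Gamma$ changes (4.2) by at most one, uniformly on $\mathcal T_B$.

On this event, comparison with $\Theta^\circ$ shows that the chosen $\Theta$ has population objective at most $B+3$. Thus (A.2) holds.

The block $\Gamma_{s,t}$ depends on the path only through $a_s,\dots,a_{t-1}$. Across all paths, at most $cT$ blocks are involved. By (3.1) and Chebyshev's inequality, the event holds for all paths at once with probability at least $1-cT/n$. In Sections A.2 and A.3 we condition on a pilot sample in this event.

### A.2 Proof of Theorem 1

Let $\varrho=T(nT)^{-\alpha(\rho)}$. The clipped error is at most one, so we may assume that $\varrho\log^2n$ is below a sufficiently small constant. Then $T\le n$ and $w\le c\log n$. The choice of $w$ gives
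$$T\rho^w\le\varrho,\qquad T\lambda^w/n\le c\varrho^2.\tag{A.4}$$

**Step 1: an exact error identity.** Step C says that $\widehat m=\widehat v\widehat M$ and $\widehat v=e_0+\widehat m\Theta$. Therefore
$$\widehat m(I-\Theta M)=e_0M+\widehat v(\widehat M-M).$$
Let $Z=I+\Theta\Gamma=(S')^{-1}$. Its blocks have norm at most $c$, and $MZ=\Gamma$. We obtain
$$\widehat m-m=\widehat v(\widehat M-M)Z.\tag{A.5}$$
Similarly, $\widehat vS=\widehat v-\widehat vM\Theta$ gives
$$\widehat vS=e_0+\widehat v(\widehat M-M)\Theta.\tag{A.6}$$

**Step 2: two kinds of noise.** Let $\mathbb P_n$ denote the average over the main sample. Let $\mathcal G_t$ be generated by the fields $\mathcal F_t$ of its units, with $\mathcal G_t$ containing everything for $t>T$. Write
$$\widehat\Gamma-\Gamma=\Delta+N,\qquad\Delta_{i,j}=(\mathbb P_n-\mathbb E)\big[\phi_i(K_{i,j}\phi_j)^{\mathsf T}\big]\quad(i<j).$$
Row $i$ of $\Delta$ is $\mathcal G_i$-measurable, and row $0$ vanishes. By (3.1),
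$$\mathbb E[N_{i,j}\mid\mathcal G_i]=0,\qquad\mathbb E[\|N_{i,j}\|^2\mid\mathcal G_i]\le c\lambda^{j-i}/n.\tag{A.7}$$

Put $\delta=c_3\sqrt{\lambda^w/n}\,\log n$. Let $\mathcal E_r$ be the event on which the following bounds hold:

- $\|(\widehat\Gamma-\Gamma)_{i,j}\|\le\delta$ for $j\le r$ and $j-i\le w$;
- $\|\Delta_{i,j}\|\le\delta$ for $i\le r$ and all $j$;
- $\|(\Delta S')_{i,j}\|\le\rho^{j-i}$ for $i\le r$ and all $j>i$.

These events decrease in $r$, and $\mathcal E_r\in\mathcal G_r$.

The summands in the first two bounds have magnitude and second moment at most $\lambda^w\le cn$. For large $c_3$, Bernstein's inequality and a union bound show that these bounds fail with probability at most $c/n$.

For the third bound, note that $(\Delta S')_{i,j}=(\mathbb P_n-\mathbb E)[\phi_iz_{i,j}]$. Since $q\ge2$, (A.2) bounds its second moment by $c\rho_1^{2(j-i)}/n$. Chebyshev's inequality, summed over $i$ and $j$, now gives
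$$\mathbb P(\mathcal E_{T+1}^{\,c})\le cT/n.\tag{A.8}$$

**Step 3: linearization.** Fix $r$ and work on $\mathcal E_r$. By triangularity, coordinate $r$ of (A.5) involves only indices up to $r$, so we restrict all matrices to those indices. A *row sum* will mean a sum of block norms along a row.

Writing $Q=\widehat\Gamma-\Gamma$, we have
$$M(\widehat\Gamma,\Theta)-M=(I+\widehat\Gamma\Theta)^{-1}QS'=(I+SQ\Theta)^{-1}SQS'.$$
On any interval of at most $w+1$ indices, $Q$ has row sums at most $w\delta$, while $S,S',\Theta$ have row sums at most $c$. By (A.4), $w\delta\le c\varrho\log^2n$ is small. A Neumann series shows that, on such an interval, the displayed matrix has row sums at most $cw\delta$. It also differs from $SQS'$ by a matrix with row sums at most $cw^2\delta^2$.

The blocks of $M$ and $S\Delta S'$ at lag $\ell$ have norm at most $c\rho^\ell$, by (A.2) and the third bound in $\mathcal E_r$. Consequently,
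$$\sum_t\|(\widehat M-M)_{s,t}\|\le c(w\delta+\rho^w),\tag{A.9}$$
and
$$\widehat M-M=[SNS']_w+S\Delta S'+\Xi,\qquad\sum_t\|\Xi_{s,t}\|\le c(w^2\delta^2+\rho^w).\tag{A.10}$$

**Step 4: cancellation of the state fluctuation.** The middle term of (A.10) is not truncated. By (A.6) and $e_0\Delta=0$, its contribution to (A.5) is
$$\widehat vS\Delta S'Z=\widehat vS\Delta=\widehat v(\widehat M-M)\Theta\Delta.$$
This is a product of two errors. Using (A.9) and (A.10), we find on $\mathcal E_r$ that
$$\Big\|\widehat m_r-m_r-\sum_{s<r}\widehat v_s\xi_s\Big\|\le c(w^2\delta^2+\rho^w)\sum_{s<r}\|\widehat v_s\|,\qquad\xi_s=\big([SNS']_wZ\big)_{s,r}.\tag{A.11}$$

**Step 5: the martingale part.** The matrix $\xi_s$ is a sum of terms $S_{s,i}N_{i,j}C_{s,j}$ over $s\le i<j\le s+w$, where the $C_{s,j}$ are deterministic and have norm at most $c$. It is $\mathcal G_{s+w}$-measurable. By (A.2), (A.7) and Minkowski's inequality,
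$$\mathbb E[\xi_s\mid\mathcal G_s]=0,\qquad\mathbb E[\|\xi_s\|^2\mid\mathcal G_s]\le c\lambda^w/n.$$

The vector $\widehat v_s\mathbf 1_{\mathcal E_s}$ is $\mathcal G_s$-measurable and equals $\widehat v_s$ on $\mathcal E_r$. The terms $\mathbf 1_{\mathcal E_s}\widehat v_s\xi_s$ are therefore orthogonal whenever their indices differ by at least $w$. It follows that
$$\Big\|\mathbf 1_{\mathcal E_r}\sum_{s<r}\widehat v_s\xi_s\Big\|_{L^2}\le c\sqrt{Tw\lambda^w/n}\;\max_{s<r}\|\widehat v_s\mathbf 1_{\mathcal E_s}\|_{L^2}.\tag{A.12}$$

**Step 6: induction over stages.** Let $\epsilon_r=\|(\widehat m_r-m_r)\mathbf 1_{\mathcal E_r}\|_{L^2}$, so that $\epsilon_0=0$. Since $\|m_j\|\le1$ and $\Theta\in\mathcal T_B$,
$$\|\widehat v_s\mathbf 1_{\mathcal E_s}\|_{L^2}\le c\Big(1+\max_{j\le s}\epsilon_j\Big).$$
Equations (A.11) and (A.12) give $\epsilon_r\le\vartheta(1+\max_{j<r}\epsilon_j)$, where, by (A.4),
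$$\vartheta=c\Big(\sqrt{Tw\lambda^w/n}+Tw^2\delta^2+T\rho^w\Big)\le c\big(\varrho\sqrt{\log n}+\varrho^2\log^4n+\varrho\big)\le c\varrho\log^2n.$$
By our initial reduction, $\vartheta\le1/2$. Induction gives $\epsilon_r\le2\vartheta$ for every $r$.

Take $r=T+1$. Clipping cannot increase the error. Failure of the pilot event or of $\mathcal E_{T+1}$ adds at most $c\sqrt{T/n}\le c\varrho$ to the root mean squared error. ∎

### A.3 Proof of Theorem 3(i)

We may assume that $Tn^{-\alpha(\rho)}\log^2n$ is below a small constant. The present choice of $w$ gives $\rho^w+\sqrt{\lambda^w/n}\le cn^{-\alpha(\rho)}$.

Across all paths there are at most $(T+2)2^{w+1}\le cn^2$ distinct blocks of $\widehat\Gamma$ at lags up to $w$. By Bernstein's inequality, all are within $\delta=c\sqrt{\lambda^w/n}\log n$ of their means with probability at least $1-c/n$.

The derivation of (A.9) used only this bound and (A.2). On this event, (A.5) and (A.9) give, for every path,
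$$\|\widehat m_r-m_r\|\le cT(w\delta+\rho^w)\Big(1+\max_{j<r}\|\widehat m_j-m_j\|\Big).$$
The factor in front is at most $cTn^{-\alpha(\rho)}\log^2n\le1/2$. Induction bounds all errors by twice that factor. The exceptional events add at most $cT/n$ to the expectation.

Finally, the regret of a maximizer of $\widehat\mu$ is at most twice the maximal error. ∎

### A.4 Proofs of Propositions 1 and 2

*Proposition 1.* Suppose that $x=v+e$ with $v$ being $r$-visible. Since $\|\mathbb E[\phi e]\|\le\|e\|$,
$$\|x\|\le r^{-1}\|\mathbb E[\phi x]\|+(1+r^{-1})\|e\|.\tag{A.13}$$
Apply this to $x=K_{s,t}^*h$ and to $x=K_{s,t}g$. The case $s=t$ is immediate. ∎

*Proposition 2.* Put $h_j=K_{s,j}^*h$. Then
$$\|\Pi_{j+1}^\perp h_{j+1}\|_2\le\sigma\|\Pi_j^\perp h_j\|_2+\lambda\|\Pi_jh_j\|_2,\qquad\|\Pi_jh_j\|_2\le r^{-1}\|\mathbb E[\phi_jh_j]\|.$$
Iteration gives (3.2). The same argument backward in time gives (3.3).

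Take $\Theta^\circ_{t,t}=\Sigma_t^{-1}$. Recursion (A.1) becomes $h_{j+1}=K_j^*\Pi_j^\perp h_j$, so the conclusion of Lemma 2 holds for this choice.

With probability at least $1-cT/n$, every $\widetilde\Sigma_t^{-1}$ is within a prescribed small constant of $\Sigma_t^{-1}$. In the notation of Lemma 3, this gives $\|DM^\circ\|_\star\le1/2$ and hence $\|V\|_\star\le2$. Now (A.3) gives (A.2). Sections A.2 and A.3 use only (A.2) and the fact that $\Theta$ is bounded and banded. ∎

### A.5 Proofs of Theorem 2 and Theorem 3(ii)

As in Hu & Wager (2023), a hidden signal must survive a long run of treatments. We couple this signal to a persistent type, so that its effects add up over the horizon.

**Step 1: construction.** Fix $k\ge1$. Step $t$ leads from stage $t$ to stage $t+1$. Divide the steps $1,\dots,T-1$ into $\nu=\lfloor(T-1)/(k+1)\rfloor$ consecutive blocks of length $k+1$ and a remainder. The last step of each block is its *gate*. All other steps are *ordinary*. A *starting stage* is stage $1$ or a stage immediately after a gate.

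The law $P_\beta$ is indexed by sets $\beta_1,\dots,\beta_\nu\subseteq\{0,1\}$. It has a hidden type $X_t\in\{-1,1\}$ and a hidden token $J_t\in\{0,1\}$, with $X_1=J_1=1$. They evolve as follows.

- At an ordinary step with $A_t=0$, the type is redrawn uniformly and the token becomes $0$.
- At an ordinary step with $A_t=1$, the type is kept and the token is multiplied by an independent Bernoulli$(\sigma)$ variable.
- At the gate of block $b$, the type is redrawn uniformly if $J_t=1$ and $A_t\in\beta_b$. Otherwise it is kept. The token is then set to $1$.

The prediction is $f_t=X_t\xi_t$, where the $\xi_t$ are independent signs equal to $1$ with probability $5/9$. The outcome is $Y=(1+f_T)/2$, and the state is $U_t=(X_t,J_t,f_t)$.

A path with treatment $0$ at some ordinary step has mean $1/2$. Any other path has mean
$$\mu(\bar a)=\tfrac12+\tfrac1{18}(1-\sigma^k)^{e(\bar a)},\tag{A.14}$$
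where $e(\bar a)$ counts the blocks whose gate treatment belongs to $\beta_b$.

**Step 2: every path is detectable.** Take $(p,q)=(1,\infty)$ and identify densities with signed measures. Two kinds of elements are $r$-visible for an absolute constant $r>0$.

The first kind consists of measures of the form $v(x)\pi(j)\mathbb P(f\mid x)$, where $\pi$ is a probability. The total variation of such a measure is at most the absolute value of its mass plus nine times the absolute value of its integral of $f$.

The second kind consists of functions $g_0+g_1X_t$. At stage $1$ these are constant. At later stages $0\le\mathbb EX_t\le1/2$, so their covariance with $f_t$ has absolute value at least $|g_1|/12$.

Fix a path and $s<t$. If $(s,t]$ contains a starting stage, then $K_{s,t}^*h$ is of the first kind, because type and token evolve independently after the last such stage. Otherwise its restriction to $J_t=0$ is of the first kind, and the rest has total variation at most $\sigma^{t-s}\|h\|_1$. Thus (A.13) gives (3.2).

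If $(s,t)$ contains a starting stage $j$, then $K_{j,t}g$ is a function of $X_j$. Hence
$$\|K_{s,t}g\|_\infty\le\|K_{j,t}g\|_\infty\le r^{-1}\|\mathbb E[\phi_jK_{j,t}g]\|.$$
Otherwise, the token at stage $s$ matters only if it survives $t-s-1$ ordinary steps. Then $K_{s,t}g$ is within $2\sigma^{t-s-1}\|g\|_\infty$ of a function of $X_s$, and (A.13) applies. In both cases (3.3) follows.

Assumption 2 therefore holds with $\kappa=\kappa_0/\sigma$ for an absolute constant $\kappa_0$.

**Step 3: information.** Let $\beta'$ be obtained from $\beta$ by replacing $\beta_b$ with $\emptyset$ for all $b$ in a set $\mathcal B$. We claim that the laws of one unit's observations satisfy
$$\mathrm{KL}(P_\beta\,\|\,P_{\beta'})\le c_0|\mathcal B|(\sigma^2/\lambda)^k\tag{A.15}$$
for an absolute constant $c_0\ge1$.

Condition on the treatments, on the signs drawn at ordinary steps, and on the token coins and gate signs of blocks outside $\mathcal B$. These variables have the same law under $\beta$ and $\beta'$, so it suffices to bound the expected conditional divergence.

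Cut the trajectory at each ordinary step with treatment $0$. The observations in the resulting segments are conditionally independent. Under $\beta'$, the sequence of types is now deterministic.

Call a block in $\mathcal B$ *active* if all its $k$ ordinary treatments equal $1$. A segment with no active block has the same law under both parameters. In any other segment, let $b$ be the first active block, and let $D_b\ge1$ be the number of stages in the segment after its gate. The segment contains at most $D_b$ active blocks.

Except on an event of probability $\pi\le D_b\sigma^k$, no token of an active block reaches its gate, and the types agree with those under $\beta'$. On that event, at most $D_b$ types differ. The segment's law under $\beta$ is thus $(1-\pi)P'+\pi P''$, where $P'$ is its law under $\beta'$ and $dP''/dP'\le(5/4)^{D_b}$. Its divergence from $P'$ is at most
$$\pi^2\chi^2(P''\,\|\,P')\le\sigma^{2k}D_b^2(5/4)^{D_b}.$$

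A block is active with probability $\lambda^{-k}$. At least half of the first $j-1$ steps after a gate are ordinary, so
$$\mathbb P(D_b\ge j\mid b\text{ active})\le2^{-(j-1)/2}.$$
Since $5/4<\sqrt2$, the conditional expectation of $D_b^2(5/4)^{D_b}$ is bounded by an absolute constant. Summing over $b\in\mathcal B$ proves (A.15).

**Step 4: one path.** Let $k$ be the smallest integer with $c_0nT(\sigma^2/\lambda)^k\le1/2$. Then $\sigma^k\ge c(nT)^{-\alpha(\sigma)}$. For large $c_1$, the condition $T\ge c_1\log n$ ensures that $\nu\ge1$ and $\nu\ge cT/\log(nT)$.

Compare $\beta_b\equiv\{0,1\}$ with $\beta_b\equiv\emptyset$. By (A.15) and Pinsker's inequality, the two laws of the full sample are within total variation $1/2$. By (A.14), their always-treat means differ by
$$\tfrac1{18}\{1-(1-\sigma^k)^\nu\}\ge\tfrac1{36}\min(1,\nu\sigma^k).$$
Under one of the two laws, any estimator errs by at least half this gap with probability at least $1/4$. This proves Theorem 2.

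**Step 5: the best path.** Now let $k$ be the smallest integer with $c_0n(\sigma^2/\lambda)^k\le1/8$. Then $\sigma^k\ge cn^{-\alpha(\sigma)}$ and $\nu\ge cT/\log n$. Draw each $\beta_b$ independently and uniformly from $\{\{0\},\{1\}\}$.

By (A.15) and Pinsker's inequality, replacing one $\beta_b$ with $\emptyset$ changes the sample law by at most $1/4$ in total variation. Switching it between $\{0\}$ and $\{1\}$ therefore changes the law by at most $1/2$. Any chosen path $\widehat a$ has its $b$th gate treatment in $\beta_b$ with average probability at least $1/4$. Hence $\mathbb E\,e(\widehat a)\ge\nu/4$.

The best path has mean $1/2+1/18$. By (A.14) and concavity, the regret of $\widehat a$ is at least
$$\tfrac1{18}\big\{1-(1-\sigma^k)^{e(\widehat a)}\big\}\ge\frac{e(\widehat a)}{18\nu}\big\{1-(1-\sigma^k)^\nu\big\}.$$
This also holds for paths with mean $1/2$, whose regret is $1/18$. The average expected regret is therefore at least $\min(1,\nu\sigma^k)/144$, which proves the regret bound in Theorem 3(ii). Applying it to the maximizer of any family of estimates gives the bound on maximal error. ∎
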